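# Conic Certificates Beyond Hyperbolic Convexity: Sharp von Neumann Inequalities and Exact Network Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic frequency-domain inequality of Baron-Prada, Krebbekx, Anta and Dörfler confines the scaled graph (SG) of a stable linear system to a conic region, provided the region is hyperbolically convex. This paper asks what the same inequality certifies when that hypothesis fails. For an ellipse with real semiaxis $a$ and imaginary semiaxis $b<a$, SG containment is lost, but a von Neumann inequality survives: every holomorphic matrix function of the system has gain at most $\sqrt{2(a^2+b^2)}/(a+b)$ times its maximum on the ellipse. The constant is optimal for every such ellipse, and the bound is false for every noncircular hyperbolically convex one. For reciprocal systems and $a\le\sqrt3\,b$, the constant drops to one. We also identify a universal worst-case operator and derive a linear matrix inequality (LMI) for the exact worst-case gain of a network of identical certified agents.

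## I. Introduction

Scaled graphs record the gain and phase of a system as a subset of the complex plane, and turn feedback stability into a separation problem [2], [3]. They are usually bounded by circular regions, which correspond to dissipation inequalities [4]. In [1], circles are replaced by conics, with a quadratic matrix inequality in the frequency response as the certificate. The certificate implies SG containment when the conic is hyperbolically convex (h-convex). Among noncircular ellipses, this admits the *tall* ones and excludes the *wide* ones.

A disk certificate, however, gives two guarantees. The first is *geometric*: the SG lies in the disk. The second is *functional*: by von Neumann's inequality, a network built from copies of the system has no larger gain than the worst network built from a scalar in the disk. Only the first guarantee is extended in [1]. The conic certificate can be written down for every conic, so it is natural to ask: **what does it certify when the conic is not h-convex?**

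This paper answers the question for all bounded conics. Wide ellipses lose the geometric guarantee but keep the functional one, up to the optimal factor

$$\sqrt{1+q^2},\qquad q:=\frac{a-b}{a+b}$$

(Theorem 1). If the transposed system is also certified and $a\le\sqrt3\,b$, the factor is one (Theorem 2). The worst-case gain of each network is the optimal value of an LMI whose size depends on neither the order nor the number of channels of the agents (Theorem 3).

The best general bounds available for this problem come from the numerical range, which the certificate confines to the ellipse. They give the factor $1+\sqrt2$ [5], recently improved to $2$ for scalar functions [6], [7] and, in the preprint [8], for matrix functions. See [9] for numerical ranges in an ellipse and [10] for bounds on particular domains. Our factor is always below $\sqrt2$ and is about $1.054$ for $a=2b$. The proofs use none of these results.

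The closest work in method concerns the annulus, where Tsikalas [11] and Bello and Yakubovich [12] obtain the factor $\sqrt2$ from a quadratic inequality. Their inequality is *hereditary*, meaning that all adjoints stand on one side, so Agler's model theory [13] applies. The hereditary equation of the ellipse is studied in [14]. The certificate of [1] contains both $H^*H$ and $HH^*$ and is not hereditary. We show that it implies a hereditary inequality, and that this implication loses nothing in the worst case. The resulting model is the tridiagonal Toeplitz operator that Duren [15] related to the Hardy space of an ellipse. Our norm comparison and test functions are the elliptical counterparts of those in [11].

## II. Preliminaries

### A. Systems, Scaled Graphs, and the Conic Certificate

Let $\mathcal{RH}_\infty^{n\times n}$ denote the stable, proper, real rational transfer matrices. The soft SG of a system $H$, written $\mathrm{SG}(H)$, consists of the points $(\|Hu\|/\|u\|)e^{\pm j\angle(u,Hu)}$ with $0\ne u\in\mathcal L_2$. The hard SG, written $\mathrm{SG}_e(H)$, is defined in the same way from truncated signals [3]. The Euclidean norm is $|\cdot|$.

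Following [1], consider the conic region

$$\mathcal C(\Theta):=\{x+jy:\ \Theta_{11}x^2+\Theta_{22}y^2+2\Theta_{13}x+\Theta_{33}\le0\},$$

and let $\alpha:=\Theta_{11}-\Theta_{22}$. For a square complex matrix $G$ with Hermitian part $G_s:=(G+G^*)/2$, define

$$Q(G):=\alpha G_s^2+\Theta_{22}G^*G+2\Theta_{13}G_s+\Theta_{33}I. \tag{1}$$

**Definition 1 (Certified matrices and systems).** A matrix $G$ is *certified* if $Q(G)\preceq0$. A system $H\in\mathcal{RH}_\infty^{n\times n}$ is *certified* if $H(j\omega)$ is certified for all $\omega\in\mathbb R$.

A normal matrix is certified exactly when its eigenvalues lie in $\mathcal C(\Theta)$. By [1, Thm. 3], a certified system satisfies $\mathrm{SG}(H)\subseteq\mathcal C(\Theta)$ if $\Theta$ is indefinite and $\alpha\ge0$. We study the case $\alpha<0$.

### B. Functions of Matrices

If $F=[F_{il}]$ is a matrix function holomorphic near the spectrum of an operator $G$, then $F(G)$ is the block operator $[F_{il}(G)]$. For $\mathcal X\subset\mathbb C$, let $\|F\|_{\mathcal X}:=\sup_{z\in\mathcal X}\|F(z)\|$. We use the matrix form of von Neumann's inequality [16]: if $\|G\|<1$ and $F$ is holomorphic on the open unit disk $\mathbb D$, then $\|F(G)\|\le\|F\|_{\mathbb D}$.

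## III. The Certificate Without Hyperbolic Convexity

This section determines what remains of the geometric guarantee when $\alpha<0$.

### A. Eigenvalue Containment

**Proposition 1 (Eigenvalue threshold).** *Let $\alpha<0$. If $\Theta_{11}+3\Theta_{22}\ge0$, every certified matrix has its eigenvalues in $\mathcal C(\Theta)$. Otherwise, every complex number is an eigenvalue of a certified $2\times2$ matrix.*

*Proof.* Let $G^*u=\bar\lambda u$ with $|u|=1$. Then $Gu=\lambda u+w$ with $w\perp u$, and $G_su=(\operatorname{Re}\lambda)u+w/2$. Hence

$$u^*Q(G)u=Q(\lambda)+\tfrac14(\Theta_{11}+3\Theta_{22})|w|^2,$$

which proves the first claim. For the second, take $G=\begin{bmatrix}\lambda&t\\0&\lambda\end{bmatrix}$. As $t\to\infty$, the matrix $Q(G)/t^2$ tends to $\frac14\operatorname{diag}(\alpha,\Theta_{11}+3\Theta_{22})\prec0$. ∎

### B. Wide Ellipses

A bounded conic region with nonempty interior and $\alpha<0$ is an ellipse with real semiaxis $a$ and imaginary semiaxis $b<a$. Real shifts and positive scalings of $G$ transform (1) exactly as they transform the scalar quadratic. We may therefore center the ellipse at the origin and take $a=1+q$, $b=1-q$, with $0<q<1$. Up to a positive factor in $Q$, the region and the certificate become

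$$\mathcal E:=\{\zeta+q\bar\zeta:|\zeta|\le1\},\qquad Q(G)=G^*G-\frac{4q}{(1+q)^2}G_s^2-(1-q)^2I. \tag{2}$$

This normalization is in force unless stated otherwise. The map $\zeta\mapsto\zeta+q/\zeta$ sends the annulus $\sqrt q\le|\zeta|\le1$ onto $\mathcal E$, and the unit circle onto $\partial\mathcal E$.

Every $G$ can be written as $G=Z+qZ^*$, where $Z:=(G-qG^*)/(1-q^2)$. Define

$$R:=I-Z^*Z,\qquad R_*:=I-ZZ^*,\qquad \Delta:=R-q^2R_*.$$

**Lemma 1 (Normal form).** *We have*

$$Q(G)=-(1-q)(R-qR_*). \tag{3}$$

*If $G$ is certified, then $\|Z\|\le1$, the numerical range of $G$ lies in $\mathcal E$, and $\Delta\succeq(1-q)R\succeq0$. Moreover, $tG$ is certified for $0\le t\le1$.*

*Proof.* Substitute $G^*G=Z^*Z+q^2ZZ^*+q(Z^2+Z^{*2})$ and $2G_s=(1+q)(Z+Z^*)$ into (2). The terms $Z^2$ and $Z^{*2}$ cancel, leaving (3).

Thus the certificate reads $Z^*Z-qZZ^*\preceq(1-q)I$, which is preserved under $Z\mapsto tZ$. It gives $\|Z\|^2\le1-q+q\|Z\|^2$, so $\|Z\|\le1$. For a unit vector $u$, we have $u^*Gu=\zeta+q\bar\zeta\in\mathcal E$ with $\zeta=u^*Zu$. Finally, $q^2R_*\preceq qR$ gives the bound on $\Delta$. ∎

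The equality case $Z^*Z-qZZ^*=(1-q)I$ is the $q$-oscillator relation of [17].

**Proposition 2 (Loss of SG containment).** *The union of the SGs of all certified systems is the circumscribed disk $\{|z|\le1+q\}$.*

*Proof.* Lemma 1 gives $\|H\|_\infty\le1+q$. Conversely, for $0\le r\le1+q$ the static gain $\operatorname{diag}(r,-r)$ is certified, and its SG is the circle $|z|=r$. ∎

At the level of SGs, a wide ellipse therefore says nothing beyond a gain bound. The next section shows that the certificate contains much more information.

## IV. Von Neumann Inequalities for Wide Ellipses

We first embed certified matrices in one fixed operator, which yields the optimal constant. We then remove the constant under a two-sided certificate.

### A. A Universal Model

Define scaled Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $U_{k+1}=zU_k-qU_{k-1}$. Then

$$(\zeta-q/\zeta)\,U_k(\zeta+q/\zeta)=\zeta^{k+1}-(q/\zeta)^{k+1}. \tag{4}$$

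Let $T$ act on square-summable sequences $(x_k)_{k\ge0}$ by

$$(Tx)_k:=x_{k+1}+qx_{k-1},\qquad x_{-1}:=0.$$

Thus $T=S^*+qS$, where $S$ is the unilateral shift. Its numerical range, and hence its spectrum, lies in $\mathcal E$.

**Lemma 2 (Chebyshev embedding).** *Let $G\in\mathbb C^{n\times n}$ be certified, with $\|Z\|<1$. Then*

$$Vh:=\big(\Delta^{1/2}U_k(G)h\big)_{k\ge0}$$

*defines an isometry from $\mathbb C^n$ into $\ell^2(\mathbb C^n)$, and $VG=(T\otimes I_n)V$.*

*Proof.* Consider the storage function

$$J(x,v):=|x|^2-2q\operatorname{Re}(v^*Zx)+q^2|v|^2.$$

Completing the square in two ways gives

$$J(x,v)=|Zx-qv|^2+x^*Rx=|x-qZ^*v|^2+q^2v^*R_*v. \tag{5}$$

Let $x_k:=U_k(G)h$. The recursion for $U_k$ reads $x_{k+1}-qZ^*x_k=Zx_k-qx_{k-1}$. Apply the first form in (5) to $(x_k,x_{k-1})$ and the second to $(x_{k+1},x_k)$. The squares cancel, and

$$J(x_k,x_{k-1})-J(x_{k+1},x_k)=x_k^*\Delta x_k. \tag{6}$$

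Since $\|Z\|<1$, the spectrum of $G$ lies in the interior of $\mathcal E$. It is therefore enclosed by a curve $\{\zeta+q/\zeta:|\zeta|=\rho\}$ with $\sqrt q<\rho<1$. On this curve $U_k=O(\rho^k)$ by (4), so $x_k\to0$ by Cauchy's formula. Summing (6) gives $\|Vh\|^2=J(h,0)=|h|^2$. The intertwining relation follows from $zU_k=U_{k+1}+qU_{k-1}$. ∎

### B. The Optimal Constant

**Theorem 1 (Sharp von Neumann inequality).** *For every matrix function $F$ holomorphic near $\mathcal E$,*

$$\|F\|_{\mathcal E}\ \le\ \sup_G\|F(G)\|\ =\ \|F(T)\|\ \le\ \sqrt{1+q^2}\,\|F\|_{\mathcal E}. \tag{7}$$

*The supremum is over certified matrices of all sizes, and real matrices suffice. For every $q\in(0,1)$, the constant $\sqrt{1+q^2}$ is optimal, even for real scalar polynomials.*

*Proof.* The first inequality holds because every scalar in $\mathcal E$ is certified.

*Step 1 (Domination by the model).* If $G$ is certified and $\|Z\|<1$, Lemma 2 and Cauchy's formula give $VF_{il}(G)=(F_{il}(T)\otimes I_n)V$ for each entry of $F$. Hence $\|F(G)\|\le\|F(T)\|$. For a general certified $G$, apply this to $tG$ and let $t\uparrow1$.

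*Step 2 (Norm of the model).* For a vector polynomial $g=\sum_kg_kU_k$, define

$$\|g\|_0^2:=\sum_k|g_k|^2,\qquad \|g\|_1^2:=\frac1{2\pi}\int_{|\zeta|=1}|\zeta-q/\zeta|^2\,|g(\zeta+q/\zeta)|^2\,|d\zeta|.$$

By (4) and Parseval's identity, $\|g\|_1^2=\sum_k(1+q^{2k+2})|g_k|^2$. Therefore $\|g\|_0\le\|g\|_1\le\sqrt{1+q^2}\,\|g\|_0$.

In the basis $(U_k)$, multiplication by $z$ is $S+qS^*=T^*$. For polynomial $F$, the operator $F(T)^*$ is thus multiplication by $\tilde F(z):=F(\bar z)^*$. Since $\mathcal E$ is symmetric about the real axis,

$$\|\tilde Fg\|_0\le\|\tilde Fg\|_1\le\|F\|_{\mathcal E}\|g\|_1\le\sqrt{1+q^2}\,\|F\|_{\mathcal E}\|g\|_0.$$

This proves the last inequality in (7) for polynomials. Runge's theorem on a slightly larger ellipse extends it to all $F$.

*Step 3 (Certified matrices approach the model).* On $\mathbb R^m$, with basis $e_0,\dots,e_{m-1}$, let

$$Z_me_0:=0,\qquad Z_me_k:=\sqrt{1-q^{m-k}}\;e_{k-1}\quad(1\le k<m).$$

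For this matrix, $R=\operatorname{diag}(1,q^{m-1},\dots,q)$ and $R_*=\operatorname{diag}(q^{m-1},\dots,q,1)$. Hence $R-qR_*=\operatorname{diag}(1-q^m,0,\dots,0)\succeq0$, and $G_m:=Z_m+qZ_m^\top$ is certified.

Padded with zeros, the matrices $G_m$ are uniformly bounded and converge strongly to $T$. For polynomial $F$, testing on finitely supported sequences gives $\liminf_m\|F(G_m)\|\ge\|F(T)\|$. Polynomial approximation extends this to all $F$, because Steps 1 and 2 bound the error uniformly in $m$.

*Step 4 (Optimality).* For $N\ge2$, let $f_N:=U_N-qU_{N-2}$. By (4),

$$f_N(\zeta+q/\zeta)=\zeta^N+(q/\zeta)^N, \tag{8}$$

so $\|f_N\|_{\mathcal E}=1+q^N$. On the other hand, $\|f_N(T)\|\ge\|f_N\cdot U_0\|_0=\sqrt{1+q^2}$. Let $N\to\infty$. ∎

**Remark 1 (Failure for tall ellipses).** Tall ellipses correspond to $-1<q<0$, and (3), (4) and (8) remain valid for them. By (3), every contraction $Z$ now gives a certified $G$. Take $Z$ to be the forward shift on $\mathbb R^{m+1}$, with $m\ge4$. Then $G$ is multiplication by $z$ modulo $U_{m+1}$ in the basis $U_0,\dots,U_m$, and

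$$f_mU_0=U_m-qU_{m-2},\qquad f_mU_2=U_{m+2}-q^3U_{m-4}\equiv-qU_m-q^3U_{m-4}.$$

So $f_m(G)$ has the submatrix $\begin{bmatrix}1&-q\\-q&0\end{bmatrix}$, whose norm is $(1+\sqrt{1+4q^2})/2>\sqrt{1+q^2}$. Since $\|f_m\|_{\mathcal E}\to1$, the bound of Theorem 1 fails for every noncircular h-convex ellipse.

**Corollary 1 (Parabolas and horizontal strips).** *Let $\Theta_{11}=0<\Theta_{22}$, and let $G$ be certified for $\mathcal C=\mathcal C(\Theta)$. Then $\|F(G)\|\le\sqrt2\,\|F\|_{\mathcal C}$ for every rational matrix function $F$ bounded on $\mathcal C$.*

*Proof.* Fix $L>\|G\|$ and $0<\varepsilon<\Theta_{22}$. The inequality $Q(G)+\varepsilon(G_s^2-L^2I)\prec0$ certifies $G$ for a wide ellipse $\mathcal C_\varepsilon$. By Proposition 1, the eigenvalues of $G$ are interior points of $\mathcal C_\varepsilon$. Moreover,

$$\mathcal C_\varepsilon\subseteq\mathcal C\cup\{z:\ |\operatorname{Re}z|\le L,\ Q(z)\le\varepsilon L^2\}.$$

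The last set is compact and decreases to a subset of $\mathcal C$ as $\varepsilon\downarrow0$. Hence $F$ has no pole in $\mathcal C_\varepsilon$ for small $\varepsilon$, and $\limsup_{\varepsilon\downarrow0}\|F\|_{\mathcal C_\varepsilon}\le\|F\|_{\mathcal C}$. Apply Theorem 1. ∎

### C. Two-Sided Certificates and Reciprocal Systems

The certificate is not invariant under $G\mapsto G^*$, so it can be imposed on both matrices. For a reciprocal system, $H=H^\top$, this costs nothing: if $G=G^\top$, then $Q(G^*)=\overline{Q(G)}$.

**Theorem 2 (Constant one).** *Let $G$ and $G^*$ be certified for an ellipse $\mathcal E$ with $b<a\le\sqrt3\,b$. Then*

$$\|F(G)\|\le\|F\|_{\mathcal E}$$

*for every matrix function $F$ holomorphic near $\mathcal E$. The statement is false for every ellipse with $a\ge5b$.*

Before proving Theorem 2, we put Schwarz's classical conformal map of the ellipse [18] in a suitable form. For odd $k\ge1$, let

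$$\psi_k(z,w):=(1-q^{2k})^2-q^{k-1}(1+q^{2k})zw+q^{2k-1}(z^2+w^2).$$

With $z=\zeta+q/\zeta$ and $w=\xi+q/\xi$, this factors as

$$\psi_k=(1-q^{k-1}\zeta\xi)\Big(1-\frac{q^{k+1}}{\zeta\xi}\Big)\Big(1-\frac{q^k\zeta}{\xi}\Big)\Big(1-\frac{q^k\xi}{\zeta}\Big). \tag{9}$$

For $\nu\in\{0,1\}$, let $\chi_\nu(z):=\sum_{l\in\nu+2\mathbb Z}q^{l(l-1)/2}\zeta^l$. These series converge for $\zeta\ne0$ and are invariant under $\zeta\mapsto q/\zeta$. They therefore define entire functions of $z$, with real Taylor coefficients.

**Lemma 3 (Product formula).** *With $c_0:=\prod_{i\ge1}(1-q^{2i})$,*

$$\chi_0(z)\chi_0(w)-\chi_1(z)\chi_1(w)=c_0^2\prod_{k\ \mathrm{odd}}\psi_k(z,w). \tag{10}$$

*The function $\chi_0$ has no zero in $\mathcal E$, and $\varphi:=\chi_1/\chi_0$ maps the interior of $\mathcal E$ conformally onto $\mathbb D$.*

*Proof.* Jacobi's triple product identity states that

$$\sum_{m\in\mathbb Z}(-1)^mq^{m^2}t^m=c_0\prod_{k\ \mathrm{odd}}(1-q^kt)(1-q^k/t).$$

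Multiply the instances $t=\zeta\xi/q$ and $t=\zeta/\xi$. Reindex the double sum by $l=m+m'$ and $l'=m-m'$, which have equal parity. Together with (9), this gives (10).

Set $\xi=\bar\zeta$ with $\sqrt q\le|\zeta|\le1$. Then (9) is nonnegative, and vanishes only when $k=1$ and $|\zeta|=1$. So $|\chi_1|<|\chi_0|$ in the interior of $\mathcal E$, with equality on the boundary. A zero of $\chi_0$ in $\mathcal E$ would also be a zero of $\chi_1$, and (10) would then vanish for all $w$. This is impossible, since each factor is a nonzero polynomial in $w$.

It follows that $\varphi$, composed with a Riemann map, is a finite Blaschke product. Taking $\xi=1$ and $|\zeta|=1$ in (9) and (10) shows that $\varphi$ takes the value $\varphi(1+q)\in\{\pm1\}$ only once on $\partial\mathcal E$. Its degree is therefore one. ∎

*Proof of Theorem 2.* The hypothesis on the axes means $q\le2-\sqrt3$. Replacing $G$ by $tG$ and letting $t\uparrow1$ at the end, we may assume $\|Z\|<1$. Then $R\succ0$ and $\Delta\succ0$.

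*Step 1 (A weighted norm bound).* By (3), the two certificates read $qR_*\preceq R$ and $qR\preceq R_*$. Hence

$$Z^*RZ\preceq q^{-1}Z^*R_*Z=q^{-1}(R-R^2)\preceq q^{-1}R,\qquad ZRZ^*=R_*-R_*^2\preceq q^{-1}R.$$

In the norm $|R^{1/2}x|$, both $Z$ and $Z^*$ thus have norm at most $q^{-1/2}$, and $G$ has norm at most $(1+q)q^{-1/2}$. Since $(1-q)R\preceq\Delta\preceq(1-q^3)R$,

$$\|\Delta^{1/2}G\Delta^{-1/2}\|^2\le\mu:=\frac{(1+q)^2(1-q^3)}{q(1-q)}. \tag{11}$$

*Step 2 (The first factor).* For an entire function $h(z,w)=\sum c_{il}z^iw^l$, define $h[X]:=\sum c_{il}G^{*l}XG^i$. This is the hereditary calculus [13]. It satisfies $(h_1h_2)[X]=h_1[h_2[X]]$ and respects locally uniform limits. Substituting $G=Z+qZ^*$ gives

$$\psi_1[I]=(1-q^2)^2I-(1+q^2)G^*G+q(G^2+G^{*2})=(1-q^2)\Delta.$$

Write $\psi_k=(1-q^{2k})^2(1+p_k)$ and $\Psi:=\prod_{k=3,5,\dots}(1+p_k)$. By (10), there is a constant $c_1>0$ with

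$$\chi_0(G)^*\chi_0(G)-\chi_1(G)^*\chi_1(G)=c_1\Psi[\Delta]. \tag{12}$$

*Step 3 (The remaining factors).* Let $\|X\|_\Delta:=\|\Delta^{-1/2}X\Delta^{-1/2}\|$. Each $p_k$ is homogeneous of degree two. By (11), the map $X\mapsto p_k[X]$ has induced norm at most

$$\varepsilon_k:=\mu\,\frac{q^{k-1}(1+q^{2k})+2q^{2k-1}}{(1-q^{2k})^2}=\frac{\mu q^{k-1}}{(1-q^k)^2}.$$

Summing over odd $k\ge3$,

$$\sum_k\varepsilon_k\le\frac{\mu q^2}{(1-q^2)(1-q^3)^2}=\frac{q(1+q)}{(1-q)^2(1-q^3)}.$$

The right side increases with $q$ and equals $0.646\ldots<\ln2$ at $q=2-\sqrt3$. Therefore

$$\|\Psi[\Delta]-\Delta\|_\Delta\le\prod_k(1+\varepsilon_k)-1<1.$$

The Hermitian matrix $\Psi[\Delta]$ is thus positive definite, and (12) gives $\|\varphi(G)\|<1$. Von Neumann's inequality, applied to $F\circ\varphi^{-1}$ and $\varphi(G)$, proves the bound.

*Step 4 (Long ellipses).* Rescale so that $b=1$ and $a\ge5$. Then $Q(G)=G^*G-(1-a^{-2})G_s^2-I$. The matrix $G=\begin{bmatrix}0&2.2\\1.8&0\end{bmatrix}$ has $G_s^2=4I$ and $\|G\|^2=4.84$, so $G$ and $G^*$ are certified.

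The function $f(z)=\tanh(\pi z/4)$ is bounded by one on the strip $|\operatorname{Im}z|\le1$, which contains the ellipse. Since $f$ is odd and $G^2=\lambda^2I$ with $\lambda=\sqrt{3.96}$, we obtain $\|f(G)\|=2.2f(\lambda)/\lambda>1.01$. ∎

## V. Stability and Gain of Networks

We now apply Section IV to networks of identical agents. For a given agent, stability of such a network reduces to the eigenvalues of the coupling matrix [19]. Here the agent is known only through its certificate, and neither the agent nor the coupling needs to be normal.

### A. Robust Stability and Performance

Consider $N$ agents $y_i=Hu_i$, coupled through real matrices $A,B,C,D$ by

$$u=(A\otimes I_n)y+(B\otimes I_n)d,\qquad e=(C\otimes I_n)y+(D\otimes I_n)d.$$

The network is *stable* if $(I-A\otimes H)^{-1}$ exists and belongs to $\mathcal{RH}_\infty$. Its transfer matrix from $d$ to $e$ is $F(H(s))$, where

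$$F(z):=D+zC(I-zA)^{-1}B.$$

Let $\gamma_0:=\|F\|_{\mathcal E}$ be the worst-case gain over scalars. Let $\gamma_*$ be the supremum of $\|F(H)\|_\infty$ over certified systems of all sizes and orders.

**Corollary 2 (Network bounds).** *The network is stable for every certified $H$ if and only if*

$$\det(I-zA)\ne0\quad\text{for all }z\in\mathcal E. \tag{13}$$

*In that case $\gamma_0\le\gamma_*=\|F(T)\|\le\sqrt{1+q^2}\,\gamma_0$. If $F$ is square, then for every certified $H$,*

$$\mathrm{SG}_e(F(H))\subseteq\bigcap_{c\in\mathbb R}\big\{z:|z-c|\le\sqrt{1+q^2}\,\|F-cI\|_{\mathcal E}\big\}.$$

*For reciprocal certified $H$ and $a\le\sqrt3\,b$, the gain is at most $\gamma_0$, and the inclusion holds without the factor $\sqrt{1+q^2}$.*

*Proof.* For a unit vector $v$, the function $v^*H(s)v$ maps the imaginary axis into the convex set $\mathcal E$, by Lemma 1. By the Poisson formula, it also maps the closed right half-plane, including infinity, into $\mathcal E$. The eigenvalues $\lambda_i$ of $H(s)$ therefore lie in $\mathcal E$, and (13) gives $\det(I-A\otimes H(s))=\prod_i\det(I-\lambda_iA)\ne0$. This proves stability.

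Conversely, if (13) fails at $x+jy$, the certified static gain $\begin{bmatrix}x&-y\\y&x\end{bmatrix}$ makes $I-A\otimes H$ singular.

The gain bounds follow from Theorems 1 and 2 at each frequency. Equality in $\gamma_*=\|F(T)\|$ holds because the real matrices $G_m$ are certified static systems. For the inclusion, apply the gain bound to $F-cI$. By causality, that bound also holds for truncated signals. ∎

### B. An Exact LMI

Define

$$M_+:=\begin{bmatrix}I&0&0\\A&qA&B\end{bmatrix},\qquad M_-:=\begin{bmatrix}A&qA&B\\0&I&0\end{bmatrix},$$

$$\Sigma_\gamma:=\begin{bmatrix}C&qC&D\end{bmatrix}^\top\begin{bmatrix}C&qC&D\end{bmatrix}-\gamma^2\operatorname{diag}(0,0,I).$$

For a real symmetric $2N\times2N$ matrix $P$ with leading $N\times N$ block $P_{11}$, consider

$$M_-^\top PM_--M_+^\top PM_++\Sigma_\gamma\prec0. \tag{14}$$

**Theorem 3 (Exact worst-case gain).** *Assume (13), and let $\gamma>0$.*

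1. *We have $\gamma>\gamma_0$ if and only if (14) has a solution.*
2. *We have $\gamma>\gamma_*$ if and only if (14) has a solution with $P_{11}\succeq0$.*

The first statement is a form of the Kalman–Yakubovich–Popov lemma in the variable $\zeta$, included for comparison. The proof of both adapts Rantzer's separation argument [20].

*Proof.* For $\xi=(x^+,x^-,d)$, put $y:=x^++qx^-$, $x:=Ay+Bd$ and $e:=Cy+Dd$. Then

$$M_+\xi=(x^+,x),\qquad M_-\xi=(x,x^-),\qquad \xi^*\Sigma_\gamma\xi=|e|^2-\gamma^2|d|^2.$$

*Step 1 (Two kinds of solutions).* Call $\xi$ a *mode* if $M_+\xi=\zeta M_-\xi$ for some $|\zeta|=1$. Then $y=zx$ with $z=\zeta+q/\zeta$, so $e=F(z)d$.

Call a square-summable sequence $(\xi_k)_{k\ge0}$ a *transient* if $M_+\xi_k=M_-\xi_{k+1}$ for all $k$ and $x_0^-=0$. Then $y=Tx$ componentwise, so $e=F(T)d$.

By (13), both $I-zA$ and $I-A\otimes T$ are invertible. Hence each pair $(\zeta,d)$ determines exactly one mode, and each square-summable $d$ determines exactly one transient. Both vanish when $d=0$.

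*Step 2 (Sufficiency).* A solution of (14) remains a solution for some $\gamma'<\gamma$. On a mode the terms in $P$ cancel, so $\|F\|_{\partial\mathcal E}\le\gamma'$. The maximum principle gives $\gamma_0\le\gamma'$. On a transient these terms telescope, giving

$$x_0^*P_{11}x_0+\|e\|^2\le\gamma'^2\|d\|^2.$$

If $P_{11}\succeq0$, it follows that $\gamma_*=\|F(T)\|\le\gamma'$.

*Step 3 (Separation).* Suppose that $\gamma>\gamma_*$ and that (14) has no solution with $P_{11}\succeq0$. Separate the convex set of admissible left sides of (14) from the open cone of negative definite matrices. This gives a nonzero $W\succeq0$ with

$$\operatorname{tr}(W\Sigma_\gamma)\ge0,\qquad M_-WM_-^\top-M_+WM_+^\top=\operatorname{diag}(Y,0),\qquad Y\succeq0. \tag{15}$$

Let $\Xi:=W^{1/2}$. Since $M_+WM_+^\top\preceq M_-WM_-^\top$, Douglas's lemma [21] gives a contraction $\Gamma$ with $M_+\Xi=M_-\Xi\Gamma$. Put $\Lambda:=(I-\Gamma\Gamma^*)^{1/2}$. Then (15) gives $(M_-\Xi\Lambda)(M_-\Xi\Lambda)^*=\operatorname{diag}(Y,0)$, so the lower block row of $M_-\Xi\Lambda$ vanishes.

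*Step 4 (Decomposition).* A contractive matrix is the orthogonal sum of a unitary matrix and a matrix of spectral radius below one. Let $(\eta_i)$ be an orthonormal eigenbasis for the unitary part of $\Gamma$. Telescoping gives

$$I=\sum_i\eta_i\eta_i^*+\sum_{k\ge0}\Gamma^k\Lambda^2\Gamma^{*k}. \tag{16}$$

Each $\Xi\eta_i$ is a mode. For each column $\eta$ of $\Lambda$, the sequence $(\Xi\Gamma^k\eta)_k$ is a transient, by Step 3. Multiplying (16) by $\Xi$ on both sides writes $W$ as the sum of $\xi\xi^*$ over these modes and all terms of these transients. Since $\gamma_0\le\gamma_*$,

$$0\le\operatorname{tr}(W\Sigma_\gamma)\le(\gamma_*^2-\gamma^2)\sum|d|^2.$$

Thus every $d$ vanishes. By Step 1, $W=0$, a contradiction.

For the first statement, $P$ is unconstrained, so $Y=0$ in (15) and $\Gamma$ can be chosen unitary. Only modes occur, and the same argument applies with $\gamma_0$ in place of $\gamma_*$. ∎

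**Remark 2 (The sign constraint).** For positive-negative circular multipliers, [1] shows that a sign constraint on the storage can be dropped at no cost. In (14) the storage evolves along the Chebyshev index rather than in time, and its sign constraint separates scalar agents from multivariable ones. Dropping it underestimates the worst-case gain by at most the factor $\sqrt{1+q^2}$, and this factor is sharp.

## VI. Examples

### A. A Loop Beyond SG Separation

Take $a=\sqrt3$, $b=1$, and the reciprocal agent

$$H(s)=\begin{bmatrix}1&h(s)\\h(s)&-1\end{bmatrix},\qquad h(s)=\frac1{2(s+1)}.$$

On the imaginary axis, $|\operatorname{Re}h|\le\frac12$ and $|\operatorname{Im}h|\le\frac14$. The largest eigenvalue of $H^*H-\frac23H_s^2-I$ is

$$\tfrac13\big(1+(\operatorname{Re}h)^2\big)+(\operatorname{Im}h)^2+2|\operatorname{Im}h|-1\le-\tfrac1{48},$$

so $H$ is certified. Couple two copies through $A=0.9\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, whose SG is $\{\pm0.9j\}$.

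Since $H(0)$ is symmetric with eigenvalues $\pm\sqrt5/2$, the closure of $\mathrm{SG}(H)$ contains the circle of radius $\sqrt5/2>1/0.9$. The small-gain test and the soft separation test [1, Thm. 4] therefore both fail. Corollary 2 shows that the network is stable, with $\|(I-A\otimes H)^{-1}\|_\infty\le10$.

### B. A Chebyshev Chain

Let $a=2b$, so that $q=1/3$. Consider ten agents connected by

$$x_{-1}=0,\qquad x_0=d,\qquad x_{k+1}=Hx_k-qx_{k-1},\qquad e=x_{10}-qx_8.$$

Here $F=f_{10}$ and $\gamma_0=1+3^{-10}$. Theorem 1 and Step 4 of its proof give

$$1.05409<\gamma_*<1.05412.$$

The general numerical-range bound is $2\gamma_0$. The disk of Proposition 2 cannot give a bound below $79$, because $|f_{10}(4j/3)|>((2+\sqrt7)/3)^{10}>79$ by (8).

## VII. Conclusion

The two guarantees of a disk certificate separate when the disk is deformed into an ellipse. Tall ellipses keep SG containment. Wide ellipses keep von Neumann's inequality with the optimal constant $\sqrt{1+q^2}$, and with constant one for reciprocal systems when $a\le\sqrt3\,b$. A single tridiagonal operator is the worst case for every network of identical certified agents, and the resulting gain is computed exactly by an LMI.

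Two questions remain open. First, the largest axis ratio up to which Theorem 2 holds is located here only between $\sqrt3$ and $5$. Second, the treatment of unbounded conics is partial: optimality is not proved in Corollary 1, and for hyperbolas only eigenvalue containment is settled.
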